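# THREE HOLES ARE ENOUGH, OR: THE COMPLEXITY OF PLAYING GOLF

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the golf problem of Rinaldi, Voigt and Woeginger, $k$ stroke lengths must be chosen so that $n$ given integer distances can be played with the fewest strokes. We prove that the problem is NP-hard already for $k=2$ and $n=3$, where the whole input consists of three integers written in binary. For fixed $n$ and $k$ we obtain a complete classification: the problem is trivial if $k=1$ or $n\le k$, and NP-hard otherwise. If backward strokes are forbidden, each of the hard cases is NP-hard to approximate within a factor $2^{(\log D)^{1-\varepsilon}}$, where $D$ is the sum of the distances and $\varepsilon>0$ is any constant. For fixed $k\ge2$ and variable $n$, the original problem is NP-hard to approximate within any fixed power of $n$. When both $n$ and $k$ vary, it is strongly NP-hard.

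*Keywords:* mixed integer program – fixed dimension – quadratic congruence – NP-hard problem – inapproximability – golf problem.

## 1. Introduction

Here is a miniature version of a puzzle attributed to Sam Loyd:

> *A small golf club owns three holes, at 70, 170, and 270 meters. A beginner has time to practise just two shots, each of a fixed length. She always aims at the flag, and she may overshoot it and play back. Which two lengths should she practise to get the lowest score?*

The lengths 100 and 170 give a score of five: $70=170-100$, $170=170$, $270=170+100$. The lengths 70 and 100 give a score of six and never overshoot. Can she do better than five? For a single shot, Euclid's algorithm finds the best length. Is there an efficient method for two shots, at least on courses with three holes, or with the customary nine? Does it help to forbid overshooting, or to settle for a nearly optimal score?

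Rinaldi, Voigt and Woeginger [11] formalized such puzzles as the *golf problem*. Its input consists of positive integers $d_1,\ldots,d_n$, written in binary and not necessarily distinct, and a number $k$ of stroke lengths:

$$\begin{array}{lll}\min&\sum_{i=1}^n\sum_{j=1}^k|z_{ij}|&\\ \text{s.t.}&\sum_{j=1}^k z_{ij}s_j=d_i&\text{for } i=1,\ldots,n\\ &s_j\ge0\text{ real},\quad z_{ij}\text{ integer}.&\end{array}$$

For constant $k$ this is the *$k$-golf problem*. A solution is *integral* if all $s_j$ are integers, and we call it *forward* if all $z_{ij}$ are non-negative. The *forward golf problem* admits only forward solutions. It amounts to designing $k$ coins that pay a list of prices with the fewest pieces, in the spirit of Shallit [14].

It is shown in [11] that the golf problem is NP-hard in the ordinary sense when $n$ and $k$ both grow, and that the $k$-golf problem has a pseudo-polynomial algorithm. That paper asks whether the $k$-golf problem is polynomially solvable, proposes the case $n=3$, $k=2$ as a first step, and asks whether the general problem is strongly NP-hard. We know of no later progress on these three questions, and we answer all of them.

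In fixed dimension, linear integer programs are polynomially solvable (Lenstra [7]), and so is quadratic minimization over the integer points of a polytope (Ari and Hildebrand [1]). Quadratic equations with suitably chosen coefficients and bounds are NP-hard (Manders and Adleman [8]). A golf instance, however, has no coefficients or bounds to choose. With three holes, a reduction controls nothing but three right hand sides. We choose them so that every cheap solution spans a plane from an explicit one-parameter family, and so that the short vectors in the plane with parameter $t$ depend on a quadratic congruence for $t$.

Section 2 prepares a robust form of the Manders–Adleman reduction. Section 3 contains the main result: the golf problem is NP-hard for all fixed $n>k\ge2$. Section 4 shows that the forward problem is in these cases NP-hard to approximate within an almost exponential factor. Section 5 shows that for fixed $k\ge 2$ and variable $n$, no approximation guarantee polynomial in $n$ is possible unless P = NP. Section 6 proves strong NP-hardness, and Section 7 returns to the puzzle.

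## 2. First observations on the golf problem

We write the constraints as $Zs=d$, call the objective value the *cost* of $Z$, and put $D=\sum_i d_i$. The optimal costs of the golf problem and of the forward golf problem are $\mathrm{opt}_k(d)\le\mathrm{opt}^+_k(d)\le D$. Logarithms are binary.

A negative $s_j$ can be repaired by changing the sign of column $j$. Hence an integer matrix $Z$ is feasible if and only if $d$ lies in its real column space. In this form the problem is a relative of the hidden lattice problem [9]. The decision versions lie in NP, with $Z$ as certificate. For $n\le k$ the optimal cost is $n$, and for $k=1$ it is $D/\gcd(d_1,\ldots,d_n)$; see [11].

**Lemma 2.1.** *Let $d'$ be $d$ with the additional distance $P=(D+1)^{k+2}$. Then $\mathrm{opt}_{k+1}(d')=\mathrm{opt}_k(d)+1$ and $\mathrm{opt}^+_{k+1}(d')=\mathrm{opt}^+_k(d)+1$.*

*Proof.* Adding the stroke length $P$ proves both upper bounds. For the lower bounds, let $Z'$ be a solution for $d'$ of cost at most $D+1$.

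If $Z'$ is forward, the last hole uses a stroke of length at least $P/(D+1)>D$. No other hole can use this stroke, so we may delete its column and the last row.

In general, let $V$ be the column space of $Z'$. By Cramer's rule, $V^\perp$ is spanned by integer vectors $y$ whose non-zero entries are, up to sign, minors of $Z'$. These entries are at most $(D+1)^{k+1}$ in absolute value, so $y\cdot d'=0$ forces $y_{n+1}=0$. Thus $V$ contains the last unit vector, and we may exchange this vector for some non-zero column of $Z'$ without changing $V$. Deleting that column and the last row leaves a solution for $d$ and saves at least one stroke. ∎

The NP-complete PARTITION problem [5] asks, for positive integers $a_1,\ldots,a_N$, whether $\sum_i\epsilon_ia_i=0$ for some signs $\epsilon_i=\pm1$. The following construction is that of Manders and Adleman [8]. We enlarge the moduli so that it also tolerates small denominators.

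**Lemma 2.2.** *Given a PARTITION instance of size $\sigma$ and a positive integer $H$, one can compute, in time polynomial in $\sigma$ and $\log H$, integers $0\le\alpha<b$ and $1\le c<b$ with $\log b=O(\sigma(\sigma+\log H))$ such that the following hold.*

*(a) If the answer is YES, then $t^2\equiv\alpha\pmod b$ for some integer $t$ with $0\le t\le c$.*

*(b) If $\tau^2\equiv\alpha\mu^2\pmod b$ for some integers $\tau,\mu$ with $1\le\mu\le H$ and $|\tau|\le Hc$, then the answer is YES.*

*Proof.* Let $m_0$ be the least power of 2 above $H\sum_ia_i$. Let $\pi_1,\ldots,\pi_N$ be the first $N$ odd primes, let $m_i$ be the least power of $\pi_i$ above $4H^2Nm_0$, and put $m=m_1\cdots m_N$.

Two integers $\eta_i\in[1,2m_0]$ satisfy $\eta_im/m_i\equiv a_i\pmod{m_0}$. Choose one that is not divisible by $\pi_i$. Put $\theta_i=\eta_im/m_i$ and $c=\sum_i\theta_i$. Then $\gcd(c,m)=1$ and $2H^2c<m$. For any signs, the number $y=\sum_i\epsilon_i\theta_i$ satisfies

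$$|y|\le c,\qquad y\equiv\epsilon_ic\pmod{m_i}\ \ (1\le i\le N),\qquad y\equiv\sum_i\epsilon_ia_i\pmod{m_0}.$$

Put $b=m_0^2m$, and define $\alpha$ by $\alpha\equiv0\pmod{m_0^2}$ and $\alpha\equiv c^2\pmod m$. Then (a) holds with $t=|y|$.

In (b), $m_0$ divides $\tau$, and $m_i$ divides $(\tau-\mu c)(\tau+\mu c)$. A power of $\pi_i$ that divides both factors divides $2\mu c$, and hence $\mu$. So there is a sign $\epsilon_i$ such that $m_i$ divides $\mu(\tau-\epsilon_i\mu c)$. With these signs, $m$ divides $\mu(\tau-\mu y)$. This number has absolute value at most $2H^2c<m$, so $\tau=\mu y$. Therefore $m_0$ divides $\mu\sum_i\epsilon_ia_i$, which must then be zero. ∎

## 3. The case with three holes

In this section and the next, $\omega\ge1$ is a fixed integer, and $\rho\ge1$ is an integer parameter written in binary. The case of three holes is $\omega=1$. We apply Lemma 2.2 with $H=200\rho^7$ and put $K=(b\rho\omega)^\gamma$.

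The symbol $O^*(X)$ denotes a quantity bounded in absolute value by $X$ times a fixed polynomial in $b,\rho,\omega$. Only finitely many such polynomials occur, and none depends on $\gamma$. We take for $\gamma$ an absolute constant so large that all of them are negligible against $\sqrt K$. Define

$$M=bK^9,\qquad G=K^2M+1,\qquad g=G^2-\alpha K^{10},\qquad\lambda=b(K^5+K^3).$$

Note that $g\equiv1\pmod K$ and $g\ge K^4M^2$.

Let $\kappa$ be the least integer coprime to $g$ with $\kappa\ge\lambda KG+(c+1)M$. By a theorem of Iwaniec [6], there is an absolute constant $C$ such that any $C\log^2g$ consecutive integers include one coprime to $g$. Hence $\kappa$ can be found in polynomial time, and $\kappa=\lambda KG+(c+1)M+O^*(K)$.

For a rational number $t$ we put

$$a=KM-K^4t,\qquad r=\frac{t^2-\alpha}{b},\qquad J=KG+K^6t+r,$$

and we define two vectors

$$u(t)=(Ka+1,\ a,\ \lambda+ta),\qquad v(t)=(Kg,\ g,\ \kappa+tg)-J\,u(t).\tag{1}$$

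The number $J$ is a second order expansion of $g/a$ in $t$. Quadratic terms arise in a similar way in the study of horocycle orbits [12]. Since $KMr=K^{10}(t^2-\alpha)$, we have

$$aJ=(G-1-K^5t)(G+K^5t)+ar=g-(G+K^5t+K^4rt).$$

By (1), $v_2=g-aJ$, $v_1=Kv_2-J$, and $v_3=\kappa-\lambda J+tv_2$. Using $\lambda K^6=G-1+M$, we obtain

$$\begin{aligned}v_1&=r(K^5t-1),\\ v_2&=G+K^5t+K^4rt,\\ v_3&=(\kappa-\lambda KG)-Mt+t-\lambda r+K^5t^2+K^4rt^2.\end{aligned}\tag{2}$$

For $|t|\le2\rho^2K$ we have $r=O^*(K^2)$. The matrix with columns $u(t)$ and $v(t)$ then satisfies, entry by entry,

$$\big(u(t)\ \ v(t)\big)=M\begin{pmatrix}K^2&0\\K&K^2\\Kt&c+1-t\end{pmatrix}+O^*(M/K).\tag{3}$$

Put $p=K^4\kappa$ and $q=Kp-g$. By (1), the cross product $w(t)=u(t)\times v(t)$ is linear in $t$:

$$w(t)=\big(a\kappa-\lambda g,\ K\lambda g-(Ka+1)\kappa-tg,\ g\big)=w(0)+t\,(-p,q,0).\tag{4}$$

The vector $w(0)$ is integral. From $Kp=(G-1+M)G+O^*(K^{14})$ we get

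$$(q,\ p,\ g)=(K^2M^2,\ K^3M^2,\ K^4M^2)\cdot\big(1+O^*(1/K)\big)\tag{5}$$

in each coordinate. By (3) we have $w_1(0)=O^*(KM^2)$, so that

$$w_1(t)=-tp+O^*(KM^2)\qquad\text{for all }t.\tag{6}$$

Now we define the three distances:

$$d=(qg,\ pg,\ h),\qquad\text{where }h=-q\,w_1(0)-p\,w_2(0).$$

By (4), $d$ is orthogonal to every $w(t)$. Since $K$ and $\kappa$ are coprime to $g$, we have $\gcd(p,q)=\gcd(p,g)=1$. Modulo $g$ we have $q\equiv Kp$ and $h\equiv-K^2Mp\kappa+Gp\kappa=p\kappa$. Hence $\gcd(g,h)=1$. Moreover,

$$d=s_1u(t)+s_2v(t)\qquad\text{for }s_1=v_2q-v_1p,\quad s_2=u_1p-u_2q.\tag{7}$$

Indeed, the first two coordinates agree because $u_1v_2-u_2v_1=g$. The third agrees because both sides are orthogonal to $w(t)$. By (3) and (5), $s_1$ and $s_2$ are positive whenever $|t|\le2\rho^2K$. Taking $t=0$ shows that $h>0$.

Our golf instance has two stroke lengths and the distances $qg$, $pg$, and $\omega$ copies of $h$. It can be computed in polynomial time. The budget is

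$$B=2K^2M+(\omega c+2)KM.$$

We may assume that all copies of $h$ are played in the same way. A solution is then a pair of columns $x,y\in\mathbb Z^3$ whose span contains $d$. Its cost is $|x_1|+|y_1|+|x_2|+|y_2|+\omega(|x_3|+|y_3|)$.

**Lemma 3.1.** *If the PARTITION answer is YES, then there is a forward integral solution of cost at most $B$.*

*Proof.* Take $t$ from Lemma 2.2(a). Then $r$ is an integer, and $r\ge0$ because $r\ge-\alpha/b>-1$. So $u(t)$, $v(t)$, and the positive stroke lengths in (7) are integral. If $t=0$, then $r=0$. Hence $v_1\ge0$ in all cases. Also $u_3=\lambda+ta>0$, and the other entries are positive by (3). The cost is $2K^2M+(1+\omega t)KM+O^*(M)\le B$. ∎

For the converse we use the following observation. Since $\gcd(g,h)=1$, an integer vector orthogonal to $d$ has its third coordinate divisible by $g$. Applied to cross products, this gives:

$$\text{If }x,y\in\mathbb Z^3\text{ and }d\text{ lie in a common linear plane, then }g\mid x_1y_2-x_2y_1.\tag{8}$$

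**Lemma 3.2.** *Let $x,y$ be a solution of cost at most $\rho B$. Then $x\times y=j\,w(t)$, where $j$ and $jt$ are integers, $1\le|j|<2\rho^2$, and $|t|\le2\rho^2K$.*

*Proof.* By (8), $x_1y_2-x_2y_1=jg$ for an integer $j$. Suppose that $j=0$. Then the rows $(x_1,y_1)$ and $(x_2,y_2)$ are proportional. They represent $qg$ and $pg$, so the second is $p/q$ times the first. As $\gcd(p,q)=1$, the cost is at least $p>\rho B$, a contradiction.

The integer vector $x\times y-jw(0)$ is orthogonal to $d$ and has third coordinate zero. It is therefore an integer multiple of $(-p,q,0)$, and we call the multiplier $jt$. Every coordinate of $x\times y$ is bounded in absolute value by

$$\|x\|_1\|y\|_1\le\rho^2B^2/4=\rho^2K^4M^2\big(1+O^*(1/K)\big).$$

The bounds on $j$ and $t$ follow from (5) and (6). ∎

**Lemma 3.3.** *In the situation of Lemma 3.2, suppose that $|y_1|\le K^{3/2}M$. Then $y=\nu\,v(t)$ for some $\nu$ with $0<|\nu|\le3\rho$. If in addition $|t|\le7c$, then the PARTITION answer is YES.*

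*Proof.* The pairs $x,y$ and $u(t),v(t)$ span the same plane, so we may write $y=\nu'u(t)+\nu v(t)$. Then

$$\nu'g=y_1v_2-y_2v_1,\qquad\nu g=u_1y_2-u_2y_1.$$

By (1) and (2), the vectors $j^2u(t)$ and $bj^4v(t)$ are integral. Hence (8) shows that $bj^4\nu'$ and $j^2\nu$ are integers. By (3) and (5), $bj^4\nu'=O^*(K^{-1/2})$, and so $\nu'=0$. As $y\ne0$, we get $0<|\nu|=|y_2|/v_2\le3\rho$.

Put $\mu=|j^3\nu|$. This is a positive integer with $\mu\le24\rho^7$, and $\mu t$ is an integer. Furthermore,

$$Ky_2-y_1=\nu J=\nu(KG+K^6t+r)$$

is an integer. Multiplying by $j^3$, we see that $\mu r$ is an integer. Consequently $(\mu t)^2-\alpha\mu^2=b\cdot\mu\cdot\mu r$ is divisible by $b$. If $|t|\le7c$, then $|\mu t|\le Hc$, and Lemma 2.2(b) applies. ∎

**Lemma 3.4.** *Let $\rho=1$. If there is a solution of cost at most $B$, then the PARTITION answer is YES.*

*Proof.* Lemma 3.2 gives $|j|=1$. Put $P=|x_1|+|y_2|$, $Q=|x_2|+|y_1|$, and $R=|x_3|+|y_3|$. By exchanging the columns we may assume $P\ge Q$. Then

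$$4K^4M^2\le4g\le4|x_1y_2|+4|x_2y_1|\le P^2+Q^2\le(P+Q/2)^2.$$

Since $P+Q+\omega R\le B$, it follows that $Q/2+\omega R\le(\omega c+2)KM$. Thus $y_1=O^*(KM)$ and $R\le(c+2)KM$. Next,

$$|w_1(t)|=|x_2y_3-x_3y_2|\le RB.$$

By (5) and (6), this yields $|t|\le2(c+2)+O^*(1/K)\le7c$. Lemma 3.3 completes the proof. ∎

Given $n>k\ge2$, we use the construction with $\rho=1$ and $\omega=n-k$, and then apply Lemma 2.1 exactly $k-2$ times. A YES instance has a forward integral solution of cost at most $B+k-2$. A NO instance has no solution of that cost at all. This proves our main result.

**Theorem 3.5.** *For all fixed $n>k\ge2$, and in particular for $n=3$ and $k=2$, the decision version of the golf problem with $n$ distances and $k$ stroke lengths is NP-complete. It remains NP-hard if solutions are required to be integral, or forward, or both.*

The same three integers also yield a hard Euclidean lattice problem in dimension three.

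**Theorem 3.6.** *Given $d\in\mathbb Z^3$ and an integer $B'$, it is NP-complete to decide whether $d$ lies in the span of two vectors $x,y\in\mathbb Z^3$ with $\|x\|_2^2+\|y\|_2^2\le B'$.*

*Proof.* Membership in NP is clear. Take $\omega=1$, $\rho=2$, and $B'=(2K^2+c^2+2)K^2M^2$. By (3), the solution in Lemma 3.1 meets this bound.

Conversely, a pair $x,y$ that meets the bound has cost at most $\sqrt{6B'}\le2B$, so Lemma 3.2 applies. Lagrange's identity gives

$$4\|x\times y\|_2^2+4(x\cdot y)^2+\big(\|x\|_2^2-\|y\|_2^2\big)^2=\big(\|x\|_2^2+\|y\|_2^2\big)^2\le4K^8M^4+4(c^2+3)K^6M^4.$$

Since $g\ge K^4M^2$, we conclude that $|j|=1$, that $|t|\le c+2$ by (6), and that $x\cdot y=O^*(K^3M^2)$. Moreover, $x$, $y$, and $u(t)$ all have squared length $K^4M^2(1+O^*(1/K))$.

By (8) and Cramer's rule, $u(t)$ is an integer combination of the almost orthogonal vectors $x$ and $y$. Comparing lengths shows that it is one of $\pm x,\pm y$, say $\pm x$. Then $u(t)\cdot y=O^*(K^3M^2)$ and (3) give $y_1=O^*(KM)$, and Lemma 3.3 applies. ∎

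## 4. The case with forward strokes only

In Lemma 3.4, a tight budget forced $y_1$ and $t$ to be small. For forward solutions the sign constraints do this work, and the budget may be very generous.

**Lemma 4.1.** *If the instance of Section 3 has a forward solution of cost at most $\rho B$, then the PARTITION answer is YES.*

*Proof.* Apply Lemma 3.2, and exchange the columns if necessary so that $j>0$. By Cramer's rule, the first stroke length is $(qy_2-py_1)/j$. As it is non-negative,

$$0\le y_1\le(q/p)\,\rho B=O^*(KM).$$

By Lemma 3.3, $y=\nu v(t)$, and $0<\nu\le3\rho$ because $y_2\ge0$. Now $y_3\ge0$ and (3) imply $t\le c+2$.

Suppose that $t\le-1$. Then $y_3=O^*(|t|M)$ by (3), and therefore

$$j\,w_1(t)=x_2y_3-x_3y_2\le x_2y_3=O^*(|t|K^2M^2).$$

But (5) and (6) give $w_1(t)\ge|t|K^3M^2/2$, a contradiction. Thus $|t|\le c+2\le7c$, and Lemma 3.3 gives the answer YES. ∎

Let $\sigma$ be the size of the PARTITION instance, and let $\varepsilon>0$. Choose a positive integer $e$ with $(e+1)(1-\varepsilon)<e$. Put $\rho=2^{\sigma^e}$ and $\omega=n-k$, and apply Lemma 2.1 exactly $k-2$ times. The reduction takes polynomial time, and $\log D=O(\sigma^{e+1})$.

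The forward optimum is at most $B+k-2\le2B$ for YES instances, and it exceeds $\rho B$ for NO instances. For large $\sigma$ we have $\rho/2\ge2^{(\log D)^{1-\varepsilon}}$.

**Theorem 4.2.** *For all fixed $n>k\ge2$ and $\varepsilon>0$, it is NP-hard to approximate the forward golf problem with $n$ distances and $k$ stroke lengths within a factor $2^{(\log D)^{1-\varepsilon}}$.*

The single stroke length 1 already gives a $D$-approximation. So even with three holes, this trivial guarantee cannot be improved by much.

## 5. The case with many holes

We now allow backward strokes again and let $n$ grow. The reduction is from CLIQUE. We are given a graph on the vertices $1,\ldots,V$, a clique size $N$ with $2\le N\le V$, and an integer gap $\rho\ge1$. Put $\theta=6(N+1)V\rho$ and $\Gamma=2\theta^2$. In this section $\|\cdot\|$ is the maximum norm or the associated operator norm.

We encode constraints by one prime each, as Stockmeyer and Meyer [15] do. We then use a nearly cubic lattice with cyclic quotient, in the spirit of Paz and Schnorr [10].

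**Lemma 5.1.** *In time polynomial in $V$ and $\rho$, one can compute an integer $P>1$ whose prime factors all exceed $\theta$, and a row vector $\phi\in\mathbb Z^{N+1}$ whose entries have greatest common divisor 1, such that the following hold.*

*(a) If $x_1,\ldots,x_N$ form an $N$-clique and $x=(1,x_1,\ldots,x_N)$, then $\gcd(\phi x,P)=1$.*

*(b) If $\gcd(\phi x,P)=1$ for some $x\in\mathbb Z^{N+1}$ with $\|x\|\le\Gamma$, then the graph has an $N$-clique.*

*Proof.* An *edge triple* is a triple $(1,a,a')$ with $a$ and $a'$ adjacent. A triple $\xi\in\mathbb Z^3$ with $\|\xi\|\le\Gamma$ is *bad* if it is not a non-zero integer multiple of an edge triple. To every bad $\xi$ and every pair $1\le i<j\le N$ we assign its own prime $\pi>2\Gamma V$, of polynomial magnitude. Let $P$ be the product of these primes.

There is a plane in $\mathbb F_\pi^3$ that contains $\xi$ and no edge triple. For $\xi=0$, take the plane where the first coordinate vanishes. For $\xi\neq0$, the size of $\pi$ ensures that $\xi$ is non-zero modulo $\pi$ and not proportional to an edge triple. Each of the at most $V^2$ edge triples then lies in only one of the $\pi+1$ planes through $\xi$, so a suitable plane remains.

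We find such a plane by exhaustive search, and read its equation as a linear form in $x_0,x_i,x_j$. The Chinese remainder theorem gives a vector $\phi$ that agrees with each of these forms modulo its prime. We divide $\phi$ by the greatest common divisor of its entries, which is coprime to $P$.

Statement (a) is immediate. In (b), no triple $(x_0,x_i,x_j)$ is bad. Hence $x_0\ne0$, and the numbers $x_i/x_0$ form an $N$-clique. ∎

Using the Hermite normal form [13], we compute a unimodular matrix $W$ with first row $\phi$. Let $S$ be the shift matrix with $Se_j=e_{j+1}$ for $0\le j<N$ and $Se_N=0$. Put $F=W^{-1}SW$ and $f=W^{-1}e_0$. Then

$$F^{N+1}=0,\qquad\phi F=0,\qquad\phi f=1,$$

and $f,Ff,\ldots,F^Nf$ is a basis of $\mathbb Z^{N+1}$. Let $Q$ be the least power of $P$ above $\theta^2+2V\|F\|+2\|f\|$, and put

$$R=Q^2,\qquad\Lambda=R^N,\qquad m=R\Lambda,\qquad C=RI-F,\qquad E=\sum_{j=0}^NR^{N-j}F^j.$$

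Then $CE=EC=mI$. The choice of $Q$ gives $\|C\|\le2R$, $\|E/\Lambda-I\|<1/V$, and $\|Ef\|<m$.

The golf instance has two stroke lengths and $3N+2$ distances. These are the numbers $mQ^j$ for $0\le j\le2N$, and the $N+1$ entries of

$$d'=Ef+3Vm\Lambda\,(1,\ldots,1)^{\mathsf T}.$$

A common prime factor of all distances would divide $R$, and hence the basis vector $F^Nf$. So the distances have greatest common divisor 1. Put $T=6(N+1)V\Lambda$, so that $\rho T=\theta\Lambda$.

**Lemma 5.2.** *If the graph has an $N$-clique, then there is a forward solution of cost at most $T$.*

*Proof.* Take $x$ as in Lemma 5.1(a), and write $x=\sum_j\xi_jF^jf$. Then $\xi_0=\phi x$. From $EF\equiv RE\pmod m$ we get

$$Ex\equiv\tau Ef\pmod m,\qquad\text{where }\tau=\sum_j\xi_jR^j.$$

As $\tau\equiv\phi x\pmod R$, it has an inverse $s_1\in(0,m)$ modulo $m$. Put $s_2=m$.

The distance $mQ^j$ takes $Q^j$ strokes of length $s_2$. For $d'$ we use the integer columns $Ex$ and $(d'-s_1Ex)/m$. Their entries lie in $(0,2V\Lambda)$ and in $[0,3V\Lambda]$, respectively. The total cost is at most $2\Lambda+5(N+1)V\Lambda\le T$. ∎

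**Lemma 5.3.** *If there is a solution of cost at most $\rho T$, then the graph has an $N$-clique.*

*Proof.* With two stroke lengths there is always an integral optimal solution [11, Theorem 3.1], and we take one. Its stroke lengths $s_1,s_2$ are coprime. The distance $m\Lambda$ shows that $\max(s_1,s_2)\ge m/\theta$.

Let $\zeta_j$ be the row that represents $mQ^j$. The vector $\zeta_{j+1}-Q\zeta_j$ is orthogonal to $(s_1,s_2)$, so it is an integer multiple of $(s_2,-s_1)$. Its entries have absolute value at most $Q\theta\Lambda<m/\theta$, so it vanishes. Hence $\zeta_{2N}=\Lambda\zeta_0$, and $\zeta_0=(\beta_1,\beta_2)$ satisfies $|\beta_1|+|\beta_2|\le\theta$.

The number $\gcd(\beta_1,\beta_2)$ divides $m$ and is at most $\theta$, so it equals 1. Choose integers $\gamma_1,\gamma_2$ with $\beta_1\gamma_1+\beta_2\gamma_2=1$. Let $z_1,z_2$ be the two columns restricted to the rows of $d'$. Using $\beta_1s_1+\beta_2s_2=m$, we obtain

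$$d'=sz+m(\gamma_1z_1+\gamma_2z_2),\qquad\text{where }z=\beta_2z_1-\beta_1z_2,\quad s=\gamma_2s_1-\gamma_1s_2.$$

Here $\gcd(s,m)=1$, since this number divides all distances. Write $sz=Ef+my$ with $y$ integral. Multiplication by $C$ gives $sCz=m(f+Cy)$. Therefore $x=Cz/m$ is an integer vector, and

$$s\,\phi x=\phi f+\phi Cy\equiv1\pmod R.$$

Finally, $\|x\|\le2R\cdot\theta^2\Lambda/m=\Gamma$. Lemma 5.1(b) completes the proof. ∎

After $k-2$ applications of Lemma 2.1 there are $n=3N+k$ distances. The optimum is at most $kT$ if the clique exists, and it exceeds $\rho T$ otherwise. The reduction takes time polynomial in $V$ and $\rho$, and $n$ depends on neither. CLIQUE is NP-hard [5], and it is W[1]-hard with parameter $N$ [3]. Taking $\rho$ to be $k$ times the desired approximation factor, rounded up, gives the following theorem.

**Theorem 5.4.** *Fix $k\ge2$, and let $n$ be part of the input. The following hold for the $k$-golf problem and for its forward version.*

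*(a) For every constant $e$, approximation within a factor $n^e$ is NP-hard.*

*(b) Unless FPT = W[1], there is no computable function $\psi$ for which a polynomial time algorithm achieves the approximation factor $\psi(n)$.*

## 6. The strong NP-hardness proof

Related problems on small generating sets of integers are known to be hard; see Collins, Kempe, Saia and Young [2] and Fagnot, Fertin and Vialette [4]. Our reduction is of a similar kind. It starts from VERTEX COVER [5], with a graph $(V,E)$ and a bound $\kappa\le|V|$.

Put $N=|V|+|E|$. We choose positive integer labels $\ell_v$ and $\ell_e$ for the vertices and edges, with two properties:

- $\ell_e>2\ell_v$ for all $e\in E$ and $v\in V$.
- The labels satisfy no non-trivial integer relation whose coefficients have total absolute value at most 7.

If the labels are chosen one at a time, each has to avoid at most $X=7(2N+1)^6$ values. So we can take the vertex labels from $[1,X+1]$ and the edge labels from $[2X+3,3X+3]$.

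The *double* distances are $\ell_v$ for $v\in V$, and $\ell_e-2\ell_v$ for $v\in e\in E$. There are $f=|V|+2|E|$ of them, and each occurs twice. The *single* distances are $2\ell_v$ for $v\in V$ and $\ell_e$ for $e\in E$, and each occurs once. All these values are distinct, and $n=2f+N$. We put $k=f+\kappa$ and $B=2n-2f-\kappa$.

**Lemma 6.1.** *If there is a vertex cover of size $\kappa$, then there is a forward solution of cost $B$.*

*Proof.* As stroke lengths use the double distances, and $2\ell_v$ for each $v$ in the cover. Then $2f+\kappa$ holes take one stroke. Every other hole takes two, since $2\ell_v=\ell_v+\ell_v$ and $\ell_e=(\ell_e-2\ell_v)+2\ell_v$. ∎

**Lemma 6.2.** *If there is a solution of cost at most $B$, then there is a vertex cover of size at most $\kappa$.*

*Proof.* A hole can be played in one stroke only if its distance is a stroke length. So there are at most $2f+\kappa$ such holes. The budget forces equality, and it forces every other hole to take exactly two strokes. In particular, the stroke lengths are the $f$ double distances and $\kappa$ single distances.

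Put $v$ into a set $U$ for each stroke length $2\ell_v$, and put one endpoint of $e$ into $U$ for each stroke length $\ell_e$. Then $|U|\le\kappa$.

If $\ell_e$ is not a stroke length, then $\ell_e=\pm s\pm s'$ for stroke lengths $s$ and $s'$. This relation has total coefficient at most 7, so it holds formally in the labels. By parity, exactly one of the two strokes involves $\ell_e$, and it equals $\ell_e-2\ell_v$ for some $v\in e$. The other stroke must be $2\ell_v$. Hence $U$ covers every edge. ∎

All distances are polynomially bounded in $N$, and so we arrive at our last result.

**Theorem 6.3.** *With $n$ and $k$ part of the input, the golf problem and the forward golf problem are strongly NP-hard.*

## 7. Conclusions

The complexity questions of [11] now have answers. Unless P = NP, their pseudo-polynomial algorithm cannot be made polynomial for any $k\ge2$, not even with only $k+1$ distances. Nor can it be extended to a pseudo-polynomial algorithm for variable $k$. The integrality gap, which is also raised in [11], is not treated here.

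Some questions remain. With backward strokes and fixed $n$, the gap produced by our reduction is exponentially small. Is there a constant factor approximation, or even an approximation scheme, for three holes? And if the distances are written in unary, is the golf problem fixed-parameter tractable in $k$?

We close with the questions from the introduction.

*Can the beginner do better than five?* No. With four or fewer strokes, two of the holes would be played in one stroke each, and the third in at most two. One distance would then be twice another or the sum of the other two, and this is not the case.

*Is there an efficient method for two shots on three holes, or on nine?* Not unless P = NP, by Theorem 3.5.

*Does it help to forbid overshooting, or to settle for a nearly optimal score?* Without overshooting, even a very rough approximation for three holes is NP-hard, by Theorem 4.2. With overshooting, the same is true on long courses, by Theorem 5.4.

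## References

[1] C. Ari and R. Hildebrand [2026]. Bounded integer quadratic programming through parallelepiped covers and discrete convic optimization. arXiv:2609.17889.

[2] M.J. Collins, D. Kempe, J. Saia, and M. Young [2007]. Nonnegative integral subset representations of integer sets. *Information Processing Letters 101*, 129–133.

[3] R.G. Downey and M.R. Fellows [1995]. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science 141*, 109–131.

[4] I. Fagnot, G. Fertin, and S. Vialette [2009]. On finding small 2-generating sets. *Proceedings of COCOON 2009*, LNCS 5609, 378–387.

[5] M.R. Garey and D.S. Johnson [1979]. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, San Francisco.

[6] H. Iwaniec [1978]. On the problem of Jacobsthal. *Demonstratio Mathematica 11*, 225–231.

[7] H.W. Lenstra Jr. [1983]. Integer programming with a fixed number of variables. *Mathematics of Operations Research 8*, 538–548.

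[8] K.L. Manders and L. Adleman [1978]. NP-complete decision problems for binary quadratics. *Journal of Computer and System Sciences 16*, 168–184.

[9] L. Notarnicola and G. Wiese [2021]. The hidden lattice problem. arXiv:2111.05436.

[10] A. Paz and C.P. Schnorr [1987]. Approximating integer lattices by lattices with cyclic factor groups. *Proceedings of ICALP 1987*, LNCS 267, 386–393.

[11] G. Rinaldi, U. Voigt, and G.J. Woeginger [2002]. The mathematics of playing golf, or: a new class of difficult non-linear mixed integer programs. *Mathematical Programming 93*, 77–86. Theorem numbers refer to Report R. 553, IASI-CNR, Rome, 2001.

[12] P. Sarnak and A. Ubis [2015]. The horocycle flow at prime times. *Journal de Mathématiques Pures et Appliquées 103*, 575–618.

[13] A. Schrijver [1986]. *Theory of Linear and Integer Programming*. John Wiley.

[14] J. Shallit [2003]. What this country needs is an 18¢ piece. *The Mathematical Intelligencer 25*(2), 20–23.

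[15] L.J. Stockmeyer and A.R. Meyer [1973]. Word problems requiring exponential time. *Proceedings of STOC 1973*, 1–9.
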